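# BILEVEL AND MULTILEVEL FEATURE SELECTION WITH EXACT BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel thresholding approximates a vector of length $p$ by at most $s_1$ of its entries, taken from at most $s_2$ groups. The standard exact algorithm can take cubic time, while Hegde's nearly-linear algorithm exceeds the budget $s_1$. We study the cost of respecting every budget, for any fixed number $\ell$ of nested levels.

For two levels and arbitrary group sizes, a randomized algorithm computes the exact optimal errors for *all* budget pairs in time $\widetilde O(p^2)$. Up to logarithms, this is the worst-case output size. For $\ell\ge3$, we show that a single exact projection needs time $p^{\ell-1-o(1)}$ under the Strong Exponential Time Hypothesis. We match this exponent with a randomized algorithm for equal-sized groups in two regimes: $\ell=3$ with $p^{o(1)}$ top-level groups, and $\ell\ge4$ when the groups just below the top have size $p^{o(1)}$. Finally, for arbitrary group sizes, a $(1+\varepsilon)$-approximation that respects all $\ell$ budgets can be found deterministically in time $\widetilde O(p\,\varepsilon^{-\ell-1})$.

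## 1. INTRODUCTION

### 1.1. Motivation

Features often come in nested groups: genetic variants lie in genes, and genes lie in larger regions. A direct way to use this structure is to limit how many groups may be selected at each level. Projection onto the resulting set of vectors is the main step of hard thresholding methods.

For two levels, Xiang, Yang and Ye [1] compute the projection by a dynamic program, SGHT, in time $O(ps_1s_2)$. Hegde [2] reduces the time to $O(p\log p)$ by a Lagrangian relaxation. His output may have $(1+\gamma)s_1$ features, and its squared error is guaranteed to be within a factor of about $1+1/\gamma$ of the optimum.

This leaves three questions. Is cubic time needed for the table of optimal errors that SGHT produces? What does each further level cost? And does a fast algorithm have to exceed a budget?

### 1.2. Our contributions

1. **All bilevel budgets in nearly-quadratic time.** For arbitrary real data and arbitrary group sizes, we compute the optimal error for every pair $(s_1,s_2)$ in randomized time $\widetilde O(p^2)$ (Theorem 2). The table can have $\Theta(p^2)$ entries.

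2. **The cost of further levels.** Suppose that groups at the same level have equal size. Let $n$ be the number of top-level groups, and $m$ the size of the groups one level below. For $\ell\ge3$, one exact projection takes randomized time $\widetilde O(n^{2-\ell/2}m^{\ell-3}p^{\ell-1})$ (Theorem 3). Under the Strong Exponential Time Hypothesis (SETH), the exponent $\ell-1$ cannot be lowered, even for constant $m$ and data with three distinct values (Theorem 4). In particular, SETH rules out nearly-linear exact thresholding from three levels on.

3. **Approximation without exceeding a budget.** For every fixed $\ell$ and arbitrary group sizes, we obtain a $(1+\varepsilon)$-approximation in deterministic time $\widetilde O(p\,\varepsilon^{-\ell-1})$ (Theorem 5). Under SETH, the exponent of $1/\varepsilon$ in such a bound must be at least $\ell-2$.

**Table 1.** *Worst-case running times for fixed $\ell$. The fifth row assumes equal-sized groups.*

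| Levels | Guarantee | Reference | Runtime |
|---|---|---|---|
| 2 | Exact, all budgets | [1] | $O(p^3)$ |
| 2 | Constant factor, $s_1$ exceeded | [2] | $\widetilde O(p)$ |
| 2 | Exact, all budgets | Theorem 2 | $\widetilde O(p^2)$ |
| $\ell$ | Exact | Direct dynamic program | $O(p^{\ell+1})$ |
| $\ell\ge3$ | Exact | Theorem 3 | $\widetilde O(n^{2-\ell/2}m^{\ell-3}p^{\ell-1})$ |
| $\ell\ge3$ | Exact, SETH lower bound | Theorem 4 | $p^{\ell-1-o(1)}$ |
| $\ell$ | Factor $1+\varepsilon$, budgets respected | Theorem 5 | $\widetilde O(p\,\varepsilon^{-\ell-1})$ |

We fall short of one natural goal: a nearly-linear exact algorithm for a *single* bilevel budget pair with arbitrary group sizes. We also do not claim that Theorem 3 is tight outside the two regimes named in the abstract. The paper contains no experiments.

### 1.3. Our techniques

A dynamic program normally inserts groups one at a time. We insert many at once, using the following fact. There are only polynomially many optimal solutions, one for each budget vector. Hence two of them that agree on a random constant fraction of the groups differ in only $O(\log p)$ groups. So a partial solution has a short list of possible optimal completions.

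These lists are defined by the solutions that we are trying to compute. We avoid the circularity by recursing on two *overlapping* sets of groups. One call supplies the partial solutions, the other supplies the lists, and the overlap indexes both. With at least two budgets, tables shrink fast enough to pay for the overlap.

The sampling fact is an $\varepsilon$-net argument in the style of Haussler and Welzl [3] and Clarkson and Shor [4]. Theorem 3 also uses the random ordering idea of Bringmann and Cassis [5] and He and Xu [6].

The lower bound starts from the hardness of Subset Sum [7] and splits numbers into digits, as in [8]. A Lagrangian bound then forces an optimal support to use whole groups and to meet every budget exactly.

The approximation scheme computes approximate Pareto sets [9] by scaled convolution, which Backurs, Indyk and Schmidt [10] used for tree sparsity with one budget. Its additional ingredient is a pruning step, after which small budget violations are cheap to repair.

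## 2. BACKGROUND

Let $x\in\mathbb R^p$. Feature $j$ has *weight* $w_j=x_j^2$, and $w(\Omega)=\sum_{j\in\Omega}w_j$.

A *hierarchy* is a sequence of partitions $P_1,\dots,P_\ell$ of $[p]$, each refining the next, where $P_1$ consists of singletons. We view it as a forest whose level-$i$ nodes are the groups of $P_i$. It is *regular* if groups at the same level have equal size. Let $N_i(\Omega)$ count the groups of $P_i$ that meet $\Omega$. The thresholding problem is

$$
OPT=\min_{\Omega\subseteq[p]}\|x-x_\Omega\|_2^2\quad\text{s.t.}\quad N_i(\Omega)\le s_i\quad(1\le i\le\ell).\tag{1}
$$

The case $\ell=2$ is the problem of [1, 2].

A *selection* is a set of nodes that is closed under taking parents. It is *feasible* if it has at most $s_i$ nodes at each level $i$. Its *gain* is the weight of its leaves, and its *cost* is the weight of all other leaves. The groups that meet a support form a selection, and the leaves of a feasible selection form a feasible support. So $OPT$ is the least cost of a feasible selection.

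The *direct dynamic program* visits the nodes in preorder. It either selects the current node or skips its subtree, and it records how many nodes were selected at each level. This takes time $O(p^{\ell+1})$.

Throughout, $\ell$ is fixed, and arithmetic and comparisons have unit cost. The notation $\widetilde O$ hides powers of $\log p$, and in Section 5 of $\log(p/\varepsilon)$, with exponents depending on $\ell$. "With high probability" means with probability at least $1-p^{-c}$, for any prescribed constant $c$.

For two levels and $n$ groups, the concavity of each group's gain allows matrix searching [11], which gives the full table in time $\widetilde O(n^2p)$. Theorem 2 improves on this when $n$ is polynomially larger than $\sqrt p$. Fast algorithms are also known for 0-1 knapsack [12], multiple-choice knapsack [13] and bounded integer programs [14] with small coefficients. They treat one right-hand side or a short range of them. Here we want all right-hand sides, and one group may contain most of the features.

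We use three published facts.

* **Isolation [15].** Give the elements of an $N$-element set independent uniform weights in $\{1,\dots,R\}$. Any fixed nonempty family of subsets has a unique heaviest member with probability at least $1-N/R$.
* **Sampling without replacement [16].** The sum of $j$ numbers drawn without replacement from a list in $[0,L]$ differs from its mean by more than $t$ with probability at most $2e^{-2t^2/(jL^2)}$.
* **Subset Sum [7].** Under SETH, for every $\delta>0$ there is $\gamma>0$ such that Subset Sum with $n$ numbers and target $\tau$ cannot be solved in time $O(\tau^{1-\delta}2^{\gamma n})$. For randomized algorithms, we assume randomized SETH.

## 3. EXACT BILEVEL PROJECTION

We first solve a more general problem, which is also needed in Section 4.

Fix $d\ge2$, let $1\le g\le2p$, and put $v=(g+1)^{d-1}$. A *$g$-block* is a nonempty set of options. The options have distinct *vectors* in $\{0,\dots,g\}^{d-1}\times\{0,1\}$ and arbitrary real *gains*.

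A *choice* $y$ for a set $J$ of blocks picks one option from each block. Its vector $a(y)$ and its gain are the sums over the picked options. A choice is *best* if no choice with the same vector has larger gain. Let $F_J(u)$ be the gain of a best choice with vector $u$.

A *table* is a real function on a finite subset of $\mathbb Z^d$, stored in a search tree. For two tables, define

$$(T\oplus F)(u)=\max_{t+z=u}\ T(t)+F(z).$$

**Theorem 1.** *Let $J$ be a set of at most $p$ $g$-blocks, and let $T$ be any table. Suppose that $T\oplus F_A$ has at most $M\le p^{O(1)}$ entries for every $A\subseteq J$. With high probability, $T\oplus F_J$ can be computed in time*

$$\widetilde O\big(Mv+|J|^dv^2\big).$$

*A maximizer for any one entry can be recovered within the same bound.*

The first term is also the cost of inserting a *single* block by trying all its options.

We begin by removing ties. Give each option a secondary gain, drawn uniformly from $\{1,\dots,p^{c'}\}$ for a large constant $c'$, and compare gains lexicographically. Entries of $T$ have secondary gain zero.

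The algorithm uses polynomially many subsets of $J$, drawn independently of the secondary gains. Each subset has polynomially many attainable vectors. Apply isolation to the choices of maximum primary gain for each subset and vector. With high probability, each such pair has a unique best choice. We assume this from now on.

For disjoint sets $A,C$ of blocks, define the lists

$$
L(u)=\{a(y|_C):\ y\text{ is a best choice for }A\cup C,\ a(y|_A)=u\}.\tag{2}
$$

**Lemma 1.** *Let $A$ be a uniformly random subset of $K$ of a fixed size at least $|K|/4$, and let $C=K\setminus A$. With high probability, every list (2) has $\widetilde O(v)$ elements.*

*Proof.* The best choices for $K$ do not depend on $A$, and there are $p^{O(1)}$ of them. If two differ in at least $h$ blocks, then $A$ misses all these blocks with probability at most $(3/4)^h$. Take $h$ to be a large multiple of $\log p$. By a union bound, any two best choices that agree on $A$ differ in fewer than $h$ blocks.

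Now let $y,y'$ be best choices with $a(y|_A)=a(y'|_A)$. Their $A$-parts have equal gain, since otherwise exchanging these parts would improve one of them. So replacing $y|_A$ by $y'|_A$ gives a best choice with vector $a(y)$. By uniqueness, $y|_A=y'|_A$.

It follows that two members of a list differ by at most $hg$ in each of the first $d-1$ coordinates, and by at most $h$ in the last. A list therefore has at most $(hg+1)^{d-1}(h+1)=\widetilde O(v)$ members. ∎

**Lemma 2.** *Let $T$ be any table. For each entry $\sigma$ of $T\oplus F_A$, let $u(\sigma)$ be the vector of the $A$-part of some maximizer. Then*

$$
(T\oplus F_{A\cup C})(\rho)=\max\big\{(T\oplus F_A)(\sigma)+F_C(z):\ z\in L(u(\sigma)),\ \sigma+z=\rho\big\}.\tag{3}
$$

*Proof.* Every term on the right is the value of a candidate on the left.

Conversely, let $(t,y_A,y_C)$ be a maximizer on the left, and put $\sigma=t+a(y_A)$. Replace $(t,y_A)$ by the maximizer $(t',y'_A)$ that defines $u(\sigma)$. The total vector is unchanged and the value does not fall, so $(t',y'_A,y_C)$ is also a maximizer. Hence $(y'_A,y_C)$ is a best choice for $A\cup C$. This gives $a(y_C)\in L(u(\sigma))$. ∎

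Applying (3) requires knowing how a best choice splits between sets of blocks. Algorithm 1 therefore takes a list $\mathcal S$ of *marked* subsets. With each entry, it stores the vector and gain of the best choice's restriction to each marked subset.

**Algorithm 1** Computing $F_J$

> **function** TABLE$(J,\mathcal S)$
>
> 1. If $|J|\le15$, insert the blocks one at a time and return.
> 2. Partition $J$ at random into $A,B,C$, with $|A|=\lceil|J|/5\rceil$ and $\big||B|-|C|\big|\le1$.
> 3. Call TABLE$(A\cup B,\ \{S\setminus C:S\in\mathcal S\}\cup\{A\})$.
> 4. Call TABLE$(A\cup C,\ \{S\cap C:S\in\mathcal S\}\cup\{C\})$ and form the lists (2).
> 5. Apply (3) with $T=F_B$. For each $S\in\mathcal S$, add the records for $S\setminus C$ and $S\cap C$.

Step 3 supplies $F_B\oplus F_A$ and the vectors $u(\sigma)$. In step 4, an entry with vector $u$ and $C$-part $z$ contributes $z$ to $L(u-z)$. The recorded gain of that part is $F_C(z)$, because a restriction of a best choice is best.

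**Algorithm 2** Computing $T\oplus F_J$

> **function** MERGE$(T,J)$
>
> 1. Order $J$ at random. Let $J_i$ consist of its first $\min(2^i,|J|)$ blocks.
> 2. Compute $T\oplus F_{J_0}$ directly. With each entry, record the vector contributed by the blocks.
> 3. For $i=0,1,\dots$, while $J_i\ne J$: put $A=J_i$ and $C=J_{i+1}\setminus J_i$, obtain the lists from TABLE$(J_{i+1},\{C\})$, apply (3), and update the records.

*Proof of Theorem 1.* Correctness follows from Lemma 2 by induction.

Consider a call to TABLE on $N>15$ blocks. Each recursive call has at most $0.6N+1\le2N/3$ blocks. So the recursion has depth $O(\log p)$ and $O(|J|^2)$ calls, and each call has $O(\log p)$ marks.

In both algorithms, conditioned on $A\cup C$, the set $A$ is a uniform subset containing at least a quarter of it. By Lemma 1 and a union bound, all lists have size $\widetilde O(v)$.

A table on $N$ blocks has $O(N^dv)$ entries. The time of TABLE therefore satisfies

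$$t(N)\le2\,t(2N/3)+\widetilde O(N^dv^2),$$

with $t(N)=\widetilde O(v^2)$ in the base case. Since $2(2/3)^d\le8/9$, we get $t(N)=\widetilde O(N^dv^2)$.

MERGE has $O(\log p)$ rounds. Each makes one call to TABLE and evaluates (3) in time $\widetilde O(Mv)$.

To recover a maximizer, store the two entries that attain each maximum in (3). Following these pointers visits each call once. ∎

**Theorem 2.** *Let $\ell=2$, with arbitrary group sizes and $x\in\mathbb R^p$. With high probability, the value of (1) can be computed for all pairs $(s_1,s_2)$ in total time $\widetilde O(p^2)$. An optimal support for any one pair can be recovered within the same bound.*

*Proof.* Take $d=2$. A group $G$ becomes a block with options $k=0,\dots,|G|$. Option $k$ has vector $(k,\mathbb I(k>0))$, and its gain is the sum of the $k$ largest weights in $G$.

Start with the table whose only entry is $T(0,0)=0$. Go through the powers of two $g\le2p$ in *decreasing* order. Let $J$ be the set of groups with size in $(g/2,g]$, and replace $T$ by $T\oplus F_J$.

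Every group inserted up to this point has size greater than $g/2$, so there are at most $2p/g$ of them. Theorem 1 applies with

$$v=g+1,\qquad M=(p+1)(2p/g+1),\qquad |J|\le2p/g.$$

Both $Mv$ and $|J|^2v^2$ are $O(p^2)$, and there are $O(\log p)$ stages.

At the end, the value of (1) is $\|x\|_2^2-\max\{T(u):u\le(s_1,s_2)\}$. All these prefix maxima can be computed in time $O(p^2)$. ∎

The proof does not use concavity. It applies whenever each group has a given gain for each number of selected features.

## 4. EXACT MULTILEVEL PROJECTION

In this section, $n=|P_\ell|$ and $d=\ell-1$. In a regular hierarchy, $m$ denotes the size of a level-$d$ group.

**Theorem 3.** *Let $\ell\ge3$, and let the hierarchy be regular. With high probability, (1) can be solved exactly in time $\widetilde O(n^{2-\ell/2}m^{\ell-3}p^{\ell-1})$.*

*Proof.* Let $c_i$ be the number of children of a level-$(i+1)$ node. Lower the budgets from the top down so that $s_\ell\le n$ and $s_i\le c_is_{i+1}$. This excludes no feasible selection. Any feasible selection can now be enlarged, from the top down, to have exactly $s_i$ nodes at each level. Fix an optimal selection $S^*$ of this kind.

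Each level-$d$ group becomes an $m$-block. Its options are the possible count vectors of selections in its subtree, each with its largest gain. The direct dynamic program finds all options in total time $O(pm^{d-1})$.

Order the top-level groups at random, and put $G=p/n$. Consider the number of level-$i$ nodes of $S^*$ in the first $j$ top-level groups. By the sampling inequality, with high probability and for all $i,j$, it differs from $js_i/n$ by at most

$$
O\big(L_i\sqrt{n\log p}\big),\qquad L_i=\begin{cases}G,&i<d,\\ G/m,&i=d,\\ 1,&i=\ell.\end{cases}\tag{4}
$$

Let $J_j$ be the set of blocks in the $j$th top-level group. Starting from $T_{0,0}(0)=0$, compute

$$T_{j,k}=\max\{T_{j-1,k},\ T_{j-1,k-1}\oplus F_{J_j}\},$$

where $k$ counts the selected top-level groups. After each step, discard the entries outside the windows (4). Every entry is attained by a selection, and no prefix count of $S^*$ is discarded. So $T_{n,s_\ell}(s_1,\dots,s_d)$ is the optimal gain, and the stored pointers give an optimal selection.

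We make $\widetilde O(n^{3/2})$ calls to Theorem 1. Each has

$$M=\widetilde O(n^{d/2}G^d/m),\qquad v=O(m^{d-1}),\qquad |J_j|=G/m.$$

The total time is $\widetilde O(n^{(d+3)/2}G^dm^{d-2})$, which also covers the preprocessing. Substituting $G=p/n$ and $d=\ell-1$ gives the claim. ∎

For $\ell=3$ this bound is $\widetilde O(\sqrt n\,p^2)$, and for $\ell\ge4$ it is at most $\widetilde O(m^{\ell-3}p^{\ell-1})$. We now show that the power of $p$ is necessary.

**Theorem 4.** *Assume SETH, and fix $\ell\ge3$ and $\delta>0$. No algorithm solves (1) in time $n^{O(1)}p^{\ell-1-\delta}$. This holds even for regular hierarchies with $m=2^{\ell-2}$ and $x\in\{0,2\ell-1,2\ell\}^p$.*

*Moreover, if $\beta,\beta'\ge0$ and $\beta+\beta'<\ell-1$, then no algorithm finds, for every given $\varepsilon$, a feasible support of error at most $(1+\varepsilon)OPT$ in time $n^{O(1)}p^\beta\varepsilon^{-\beta'}$.*

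*Proof.* Take a Subset Sum instance with $n$ positive numbers, each at most the target $\tau$.

*Digits.* Let $b=\lceil(\tau+1)^{1/d}\rceil$, and let $z_j\in\{0,\dots,b-1\}^d$ list the base-$b$ digits of the $j$th number. A set $I$ is a solution exactly when $t=\sum_{j\in I}z_j$ satisfies $\sum_it_ib^{i-1}=\tau$.

Each $t_i$ lies in $[0,nb)$ and is determined modulo $b$ by the earlier coordinates. So there are at most $n^d$ candidates for $t$, and $n$ candidates for $k=|I|$. It suffices to decide, for each candidate, whether exactly $k$ of the vectors $z_j$ sum to $t$.

*The hierarchy.* Each level-$d$ group is a complete binary tree on $2^{d-1}$ features. Apart from all-zero groups, we use $d$ types.

* A group of type $i<d$ has two nonzeros, in different level-$i$ groups of the same level-$(i+1)$ group. The count vector $(N_1,\dots,N_d)$ of its support is $u_i=(2,\dots,2,1,\dots,1)$, with $i$ twos.
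* A group of type $d$ has one nonzero. Its count vector is $u_d=(1,\dots,1)$.

The vectors $u_1,\dots,u_d$ are linearly independent.

Put $Q=d(d+1)b$. Top-level group $j$ contains $z_{j,i}$ groups of type $i$ for every $i$, and $Q$ further groups of type $d$. We pad it with zero groups so that it has $db+Q$ children. The hierarchy is regular, and $p=O(n\tau^{1/d})$. The support of top-level group $j$ has count vector

$$a^{(j)}=\sum_iz_{j,i}u_i+Qu_d.$$

Set the budgets to $s=(s_1,\dots,s_d)=\sum_it_iu_i+kQu_d$ and $s_\ell=k$.

*The values.* Let $\psi(a)=da_1-(a_2+\dots+a_d)$. Then $\psi(u_d)=1$, and $\psi(u_i)=d+2-i$ for $i<d$. Hence

$$h_j=2Q-\psi(a^{(j)})\in[0,Q].$$

Put $\alpha=2d+1$. In top-level group $j$, give $h_j$ of the nonzeros the value $\alpha+1$, and give the rest the value $\alpha$.

Define $\mu=2\alpha+1$ and $\lambda=(\alpha^2-d\mu,\mu,\dots,\mu)\in\mathbb R^d$. Since $\alpha^2-d\mu=d+1$, all coordinates of $\lambda$ are positive. Their sum is $\alpha^2-\mu$. The weight of top-level group $j$ is

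$$\alpha^2a^{(j)}_1+\mu h_j=\lambda\cdot a^{(j)}+2Q\mu.\tag{5}$$

*The Lagrangian bound.* Let $\Omega$ be feasible. We may assume that it contains only nonzeros. Let $\Omega_j$ be its part in top-level group $j$, and suppose that this part omits $r_j$ nonzeros. Each omitted nonzero loses weight at least $\alpha^2$ and lowers each count by at most one. Writing $N=(N_1,\dots,N_d)$, equation (5) gives

$$w(\Omega_j)\le\lambda\cdot N(\Omega_j)+2Q\mu-\mu r_j.$$

Sum this over the at most $k$ top-level groups that meet $\Omega$:

$$w(\Omega)\le\lambda\cdot s+2kQ\mu.$$

Equality holds exactly when $\Omega$ consists of the full supports of $k$ top-level groups and $N(\Omega)=s$. By linear independence, this is possible exactly when $k$ of the $z_j$ sum to $t$.

An algorithm with time $n^{O(1)}p^{d-\delta}$ would therefore solve Subset Sum in time $n^{O(1)}\tau^{1-\delta/d}$, contradicting [7].

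Finally, all errors in these instances are integers of size at most $(\alpha+1)^2p$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(2(\alpha+1)^2p)$ is thus exact. This proves the second statement. ∎

## 5. APPROXIMATE MULTILEVEL PROJECTION

Theorem 4 leaves room for a nearly-linear algorithm at any fixed accuracy. We give one that exceeds no budget. The first step is a rounding lemma.

**Lemma 3.** *Fix $q$. Consider a forest with at most $\ell$ levels and $O(p)$ nodes. Each node contributes one vector in $\mathbb Z_{\ge0}^q$ if it is selected, and another if it is not. Their entries are at most $(p/\varepsilon)^{O(1)}$. Let $\phi(S)$ be the total contribution for a selection $S$. Given $\eta_k\in[(\varepsilon/p)^{O(1)},1/2]$, say that $z$ represents $S$ if*

$$(1-\eta_k)\phi_k(S)\le z_k\le\phi_k(S)\quad\text{for all }k.$$

*In time $\widetilde O(p/\prod_k\eta_k)$, one can compute a set $Z$ of integer vectors such that every selection is represented in $Z$. Each member of $Z$ represents some selection, which can be recovered within the same bound.*

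*Proof.* The totals attainable in a subtree are of two kinds. One vector corresponds to selecting nothing. The others are the root's contribution when selected, plus the sumset of the children's sets. Take all sums along balanced binary trees. The result is an expression with $O(p)$ sumsets and depth $h=O(\log p)$.

Put $R_k=\lceil2h/\eta_k\rceil$. To approximate a sumset $X+Y$, try every vector $(\gamma_k)$ of powers of two in the relevant range:

1. Keep the points of $X$ and $Y$ whose $k$th coordinate is below $4R_k\gamma_k$ for all $k$.
2. Divide coordinate $k$ by $\gamma_k$, round down, and compute the sumset by the fast Fourier transform.
3. For each resulting $t$, output $z=(\gamma_kt_k)_k$ if every $k$ has $\gamma_k=1$ or $t_k\ge R_k$.

Suppose that an output $z$ arises from $y\in X$ and $y'\in Y$. It is exact in coordinates with $\gamma_k=1$. In the other coordinates,

$$0\le y_k+y_k'-z_k<2\gamma_k\le(\eta_k/h)(y_k+y'_k).$$

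Conversely, given $y$ and $y'$, let $\gamma_k\ge1$ be the least power of two with $y_k+y'_k<4R_k\gamma_k$. If $\gamma_k>1$, then $t_k>2R_k-2\ge R_k$. So every pair produces an output.

Both claims now follow by induction, since $(1-\eta_k/h)^h\ge1-\eta_k$. Each operation has time and output size $\widetilde O(\prod_kR_k)$. To recover the pair behind an output, scan one rounded set and look up the difference in the other. ∎

**Theorem 5.** *Fix $\ell$. For any hierarchy, any $x\in\mathbb R^p$ and any $\varepsilon\in(0,1)$, a deterministic algorithm finds in time $\widetilde O(p\,\varepsilon^{-\ell-1})$ a support $\Omega$ with*

$$N_i(\Omega)\le s_i\ \text{ for all }i,\qquad\|x-x_\Omega\|_2^2\le(1+\varepsilon)\,OPT.$$

*Proof.* We obtain the factor $1+4\varepsilon$, which suffices after rescaling $\varepsilon$. We may assume that $p\ge2\ell$.

*Integer weights.* At each level $i$, add up the weights of the $(|P_i|-s_i)_+$ lightest groups. Let $B$ be the largest of these sums. Every feasible selection costs at least $B$, and removing all these groups is feasible. Hence $B\le OPT\le\ell B$. If $B=0$, we are done.

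Otherwise put $\kappa=\varepsilon B/p$ and $\Gamma=\lceil2\ell p/\varepsilon\rceil+p$. Replace $w_j$ by $\min(\lfloor w_j/\kappa\rfloor+1,\,4\Gamma)$. The new optimum satisfies

$$OPT'\le OPT/\kappa+p\le\Gamma-p.$$

We will find a feasible selection of new cost at most $OPT'+3p<4\Gamma$. It omits no capped feature, so its original cost is at most $OPT+4\kappa p\le(1+4\varepsilon)OPT$. From here on we use the new weights.

*Pruning.* Let $\Delta$ be the largest power of two with $2\ell\Delta(1+\log_2\Delta)\le p$. Try all vectors $\theta\in\{1,2,4,\dots,\Delta\}^\ell$.

For $i=1,\dots,\ell$ in turn, delete every level-$i$ node whose surviving leaves weigh less than $\theta_i$, together with its descendants. Later stages do not change the weight of a level-$i$ node that survives them. So each surviving level-$i$ node weighs at least $\theta_i$. Call it *cheap* if it weighs less than $2\theta_i$. Let $n_i$ be the number of surviving level-$i$ nodes.

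*The search.* Apply Lemma 3 to the pruned forest, with the following coordinates:

* the weight $c$ of the unselected leaves;
* for each $i$, the number $d_i$ of unselected level-$i$ nodes;
* for each $i$, the number $k_i$ of selected cheap level-$i$ nodes.

Use accuracy $1/2$ for each $k_i$. Use accuracy $\eta=\Delta/(4\Gamma)=\Omega(\varepsilon/\log p)$ for the other $\ell+1$ coordinates. Over all $\theta$, this takes time $\widetilde O(p\,\varepsilon^{-\ell-1})$.

Call a computed vector $(\hat c,\hat d,\hat k)$ *repairable* if

$$e_i:=n_i-\hat d_i-s_i\le\min(\hat k_i,\ \Delta/\theta_i)\quad\text{for every }i.$$

Among all $\theta$ and all repairable vectors, minimize the deleted weight plus $\hat c$. Recover a selection represented by the minimizer.

At level $i$, this selection has at most $s_i+e_i$ nodes, and at least $\hat k_i$ of them are cheap. Choose $(e_i)_+$ selected cheap nodes at every level, and remove them with their descendants. The result is feasible, and the repair costs at most $2\ell\Delta\le p$. We return this selection.

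*A good threshold vector.* Fix an optimal selection $S^*$. At stage $i$, let $\theta_i$ be the least power of two for which either

* $\theta_i=\Delta$, or
* $S^*$ has at least $\Delta/\theta_i$ level-$i$ nodes of current weight in $[\theta_i,2\theta_i)$.

For each smaller power $\theta$, the level-$i$ nodes of $S^*$ with weight in $[\theta,2\theta)$ weigh less than $2\Delta$ in total. So pruning removes weight at most $2\ell\Delta\log_2\Delta\le p$ from $S^*$. The remaining selection $S'$ satisfies

$$\operatorname{cost}(S')\le OPT'+p\le\Gamma.$$

We claim that any vector representing $S'$ is repairable. Fix $i$ and put $r=\Delta/\theta_i$. Let $f\ge0$ be the part of the budget $s_i$ that $S'$ leaves unused.

The unselected level-$i$ nodes are disjoint, and each weighs at least $\theta_i$. Hence $d_i(S')\le\Gamma/\theta_i$, and so

$$e_i\le\eta\Gamma/\theta_i-f=r/4-f.$$

If $\theta_i=\Delta$, then $e_i\le1/4$, and so $e_i\le0$ because it is an integer.

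Otherwise, consider the $r$ or more nodes that determined $\theta_i$. Each either survives as a cheap node of $S'$, or is deleted and contributes to $f$. Thus $k_i(S')+f\ge r$. If $e_i>0$, then $f<r/4$, and

$$\hat k_i\ge k_i(S')/2\ge3r/8\ge e_i.$$

This proves the claim.

The selection recovered by the algorithm therefore costs at most

$$\frac{\operatorname{cost}(S')}{1-\eta}\le\operatorname{cost}(S')+2\eta\Gamma=\operatorname{cost}(S')+\Delta/2.$$

After the repair, its cost is at most $OPT'+3p$, as required. ∎
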